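# Weak Products and Minimax Rates for Dose Response Curves under Dynamic Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic sample selection model of Singh (2021), the dose enters the response curve twice: through the outcome regression and through the law of the follow-up covariates. I ask which curves arise in this way and how fast they can be learned. They fill the *weak product* of the treatment RKHS with itself. For treatment kernels with eigenvalue decay $j^{-b}$, I find the exact worst case minimax rate as a function of $b$ and of the overlap among follow-up distributions. Below $b=2$, dynamic selection costs nothing. Above $b=2$, the mean square rate can deteriorate from $n^{-b/(b+1)}$ to $n^{-(b+2)/(b+4)}$. Bounded follow-up overlap restores the faster rate, but only if the follow-up covariates are used. A confounded study with attrition can therefore converge polynomially faster than a randomized experiment that records only doses and outcomes.

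**Keywords:** RKHS, dose response, missing-at-random, weak product, minimax rate

## 1. Introduction

Outcomes often go missing for reasons that arise after treatment. Singh (2021) calls this *dynamic* sample selection, and adjusts for follow-up covariates $M$ with two kernel ridge regressions. His best case rate is the same as under *static* selection, where baseline covariates suffice. This leaves open whether the two problems are equally hard.

There is a structural reason to doubt it. A static dose response belongs to the reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal D}$ of the treatment kernel. A dynamic dose response multiplies two objects that each depend on the dose, and an RKHS need not be closed under multiplication. Which curves does the dynamic model generate, and how fast can they be learned?

Table 1 gives the rates. The constant $B$ bounds the likelihood ratio between the laws of $M$ under two doses. The upper bounds place no spectral assumption on the covariate kernels and no smoothness assumption on the propensities.

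**Table 1.** Minimax integrated squared error, in the worst case over treatment spectra $\eta_j\lesssim j^{-b}$. Here $B_n=\min\{B,n^{1/(b+4)}\}$ and $B\ge4$.

| Data | Decay | Rate | Section |
|---|---|---|---|
| Selected sample with follow-up | $1<b<2$ | $n^{-b/(b+1)}$ | 4 |
| Selected sample with follow-up | $b=2$ | $n^{-2/3}(\log 2B_n)^{1/3}$ | 4 |
| Selected sample with follow-up | $b>2$ | $n^{-b/(b+1)}B_n^{(b-2)/(b+1)}$ | 4 |
| Experiment without follow-up, any such $B$ | $b>2$ | $n^{-(b+2)/(b+4)}$ | 5 |

### 1.1. Preview

Suppose two drugs are given in doses $d=(d_1,d_2)$, and the treatment kernel is additive. Every static dose response is then additive. Now let
$$\mathbb E(M|D=d)=g(d_1),\qquad \mathbb E(Y|D=d,M=m)=f(d_2)\,m.$$
Each equation is additive in the dose, yet the dose response is $g(d_1)f(d_2)$. The follow-up covariate has created an interaction.

My first contribution is the exact cost of such interactions. Products of $J$ basis functions span about $J^2$ directions, which raises the variance. On the other hand, the model constrains their coefficient matrix in trace norm, which limits how many directions matter. The first effect dominates precisely when $b>2$.

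My second contribution is to show that observing $M$ can remove this cost. Hold the law of $M$ at its value under dose $d$, and vary the dose $d'$ in the regression alone. The result, $g(d_1)f(d_2')$, is additive in $d'$ and equals the dose response at $d'=d$. Under follow-up overlap, it can be learned from units at all doses. An analyst without $M$ must learn the interaction directly, even in a perfect experiment.

Section 2 reviews related work and Section 3 states the assumptions. Sections 4 and 5 study the selected sample and the experiment. Section 6 concludes. Proofs are in the appendices.

## 2. Related work

**Kernel dose responses.** The model and the estimator are those of Singh (2021), and identification is due to Bia, Huber and Lafférs (2024). Singh, Xu and Gretton (2025) introduced sequential embeddings. These kernel analyses give uniform rates no faster than $n^{-1/4}$, under source conditions on the full tensor product space. They give no lower bound for the curve. In the static problem, Kim and Wang (2026) obtain rates governed by the treatment space rather than the nuisance space. That is the closest result to mine, and I show when its dynamic analogue fails. Bounding a plug-in ridge estimator through the regularized norm of its functional follows Hirshberg, Maleki and Zubizarreta (2019) and Mou et al. (2023).

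**Post-treatment variables.** Intermediate variables are known to improve precision when treatment has no direct effect (Cox, 1960; Athey et al., 2019; Saito and Joachims, 2022). They also help when outcomes are scarce (Kallus and Mao, 2025; Zeng et al., 2024). The gain in Section 5 allows direct effects and persists when no outcome is missing. It also shows that the rate of an unconfounded regression on the dose, the benchmark in work such as Kennedy et al. (2017), is not a lower bound in this model.

**Weak products.** These spaces come from harmonic analysis (Coifman, Rochberg and Weiss, 1976). Marteau-Ferey, Bach and Rudi (2020) use quadratic forms in kernel features to model nonnegative functions. One step below rederives an entropy bound for trace norm balls, for which see Hinrichs, Prochno and Vybíral (2017). I know of no earlier link to sample selection, or earlier appearance of the transition at $b=2$.

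## 3. RKHS assumptions

The data are $n$ independent copies of $(SY,S,D,X,M)$, with selection indicator $S$, outcome $Y$, dose $D$, baseline covariates $X$ and follow-up covariates $M$. Write $W=(D,X,M)$, let $\phi$ denote each feature map, and put $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal M}$. Define
$$\gamma_0(w)=\mathbb E(Y|S=1,W=w),\qquad \mu_m(d,x)=\int\phi(m)\,d\mathbb P(m|d,x).$$
Error is measured in the norm $\|\cdot\|_\nu$ of $L^2(\nu)$, for a given probability measure $\nu$ on doses. Fix $R\ge3$ and $\epsilon\in(0,1]$.

**Assumption 1 (Regularity).** The spaces $\mathcal D,\mathcal X,\mathcal M$ are Polish, their kernels are continuous and bounded by one, and $|Y|\le1$.

**Assumption 2 (Correct specification).** $\|\gamma_0\|_{\mathcal H}\le R$. Also $\mu_m(d,x)=E^*\{\phi(d)\otimes\phi(x)\}$ for all $(d,x)$, where $E:\mathcal H_{\mathcal M}\to\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$ has Hilbert–Schmidt norm $\|E\|_{HS}\le R$.

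This is the endpoint $c=c_4=1$ of Singh's smoothness assumptions, so it is weaker than what he imposes.

**Assumption 3 (Selection and treatment overlap).** $\mathbb P(S=1|W)\ge\epsilon$ and $\mathbb P(D\in\cdot\,|X)\ge\epsilon\,\nu(\cdot)$.

**Assumption 4 (Follow-up overlap).** $\mathbb P(M\in\cdot\,|d,x)\le B\,\mathbb P(M\in\cdot\,|d',x)$ for all $d,d',x$.

The value $B=\infty$ means no restriction, as in Singh (2021).

Let $T_D=\int\phi(d)\otimes\phi(d)\,d\nu(d)$ have eigenvalues $\eta_1\ge\eta_2\ge\cdots$.

**Assumption 5 (Spectral decay).** $\eta_j\le\bar\eta\,j^{-b}$ for some $b>1$.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(R,\epsilon,b,\bar\eta)$ and on the Matérn order in the examples. They never depend on $n$ or $B$.

## 4. Dynamic sample selection

### 4.1. Causal parameter

Under dynamic selection on observables (Singh, 2021, Theorems 4.1 and 4.2), the dose response $\theta_0(d)=\mathbb E\{Y^{(d)}\}$ is
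$$\theta_0(d)=\langle\gamma_0,\ell_d\rangle_{\mathcal H},\qquad \ell_d=\phi(d)\otimes\mu(d),\qquad \mu(d)=\int\phi(x)\otimes\mu_m(d,x)\,d\mathbb P(x).$$
The weak product $\mathcal H_{\mathcal D}\odot\mathcal H_{\mathcal D}$ consists of the functions for which the following norm is finite:
$$\|\theta\|_\odot=\inf\Big\{\sum_i\|f_i\|_{\mathcal H_{\mathcal D}}\|g_i\|_{\mathcal H_{\mathcal D}}:\ \theta=\sum_if_ig_i\Big\}.$$
By the *linear follow-up setting* I mean that $X$ is constant with kernel one, and $\mathcal M$ is the unit ball of $\ell^2$ with the linear kernel.

**Theorem 4.1 (Representation).** Under Assumptions 1 and 2, $\|\theta_0\|_\odot\le R^2$. Conversely, in the linear follow-up setting, every $\theta$ with $\|\theta\|_\odot<1$ is the dose response of a law satisfying Assumptions 1–3.

See Appendix A for the proof.

### 4.2. Algorithm

I use Algorithm 4.3 of Singh (2021) with the indicator kernel on $S$. Only the penalty and a final censoring step change.

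**Algorithm 4.2 (Dose response estimation).** Let $\mathcal C=\{i:S_i=1\}$. Subscripted $K$ denotes kernel matrices, and $\circ$ is the elementwise product.

1. Set $\hat\gamma(w)=Y_{\mathcal C}^\top(K_{\mathcal{CC}}+n\lambda\,\mathrm{Id})^{-1}K_{\mathcal Cw}$, using the product kernel on $W$.
2. Set $\beta(d,x)=(K_{DD}\circ K_{XX}+n\lambda\,\mathrm{Id})^{-1}(K_{Dd}\circ K_{Xx})$.
3. Set $\hat\theta(d)=n^{-1}\sum_{i,j}\beta_j(d,X_i)\,\hat\gamma(d,X_i,M_j)$, censored to $[-R,R]$.

### 4.3. Guarantees: A given kernel

Let $T$ be the uncentered covariance operator of $\phi(W)$ under $d\nu(d)\,d\mathbb P(x)\,d\mathbb P(m|d,x)$. Define
$$\mathcal N_d(\lambda)=\|(T_D+\lambda)^{-1/2}\phi(d)\|^2,\qquad \mathcal V_d(\lambda)=\|(T+\lambda)^{-1/2}\ell_d\|^2,$$
and let $\mathcal N(\lambda)$ and $\mathcal V(\lambda)$ be their integrals under $\nu$. The first is the effective dimension of the treatment kernel. The second carries the effect of the follow-up covariates.

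**Theorem 4.3 (Finite sample bound).** Suppose Assumptions 1–4 hold. There is a universal $C_0$ such that, for $n\ge2$ and $C_0\log n/n\le\lambda\le1$,
$$\mathbb E\|\hat\theta-\theta_0\|_\nu^2\lesssim\lambda+\frac{\mathcal N(\lambda)+\mathcal V(\lambda)}n.$$
If $B<\infty$, then for every $d$,
$$\mathbb E\{\hat\theta(d)-\theta_0(d)\}^2\lesssim\lambda\{1+B\,\mathcal N_d(\lambda)\}.$$

For given kernels and $\nu$, let $\mathcal R_n(B)$ be the minimax value of $\mathbb E\|\tilde\theta-\theta_0\|_\nu^2$, over all estimators $\tilde\theta$ and all laws satisfying Assumptions 1–4. Define the *weak product spectrum* $\eta_j^\odot$ as the supremum of the $j$th eigenvalue, under $\nu$, of the kernels
$$k_g(d,d')=k_{\mathcal D}(d,d')\sum_ig_i(d)g_i(d'),\qquad \sum_i\|g_i\|_{\mathcal H_{\mathcal D}}^2\le1.$$

**Theorem 4.4 (The relevant spectrum).** Under Assumptions 1 and 2, $\mathcal V(\lambda)\le\sum_j\min(1,R^2\eta_j^\odot/\lambda)$. In the linear follow-up setting, $\mathcal R_n(\infty)\gtrsim\sup_j\min(\eta_j^\odot,j/n)$.

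See Appendices B and C for the proofs. Two consequences follow, with constants depending on the kernel.

First, if $\mathcal H_{\mathcal D}$ contains the constants, then $\eta_j\lesssim\eta_j^\odot$. If also $\eta_j^\odot\asymp j^{-b'}$ with $b'>1$, the two bounds match at $n^{-b'/(b'+1)}$.

Second, suppose $\mathcal H_{\mathcal D}$ is a Banach algebra, as for a Matérn kernel on a scalar dose. The unit ball of each $k_g$ then lies in a fixed ball of $\mathcal H_{\mathcal D}$. Hence $\eta_j^\odot\lesssim\eta_j$, and dynamic selection costs nothing.

### 4.4. Guarantees: A given rate of decay

For $K\ge1$, put
$$\Lambda(K)=\begin{cases}1&1<b<2,\\ \sqrt{\log 2K}&b=2,\\ K^{1-2/b}&b>2,\end{cases}\qquad r_n(B)=\Big\{\frac{\Lambda(B_n)}n\Big\}^{\frac b{b+1}},\qquad B_n=\min\{B,n^{\frac1{b+4}}\}.$$
These are the first three rates of Table 1.

The lower bounds use the *additive setting*:

- $\mathcal D=\mathbb R^2$ and $k_{\mathcal D}(d,d')=\{1+\kappa(d_1,d_1')+\kappa(d_2,d_2')\}/3$. Here $\kappa$ is the normalized Matérn kernel whose RKHS is the Sobolev space $H^s(\mathbb R)$, for an integer $s>b/2$.
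- $X$ is constant with kernel one.
- $\mathcal M$ is the unit ball of $\ell^2$, with the characteristic kernel $\exp(\langle m,m'\rangle-1)$.

Let $\nu_b$ be the bivariate Student law with density proportional to $(1+\|d\|^2)^{-(b+1)/2}$.

**Theorem 4.5 (Minimax rate).** For all sufficiently large $n$, the following hold.

1. Under Assumptions 1–5, Algorithm 4.2 with $\lambda=r_n(B)$ satisfies $\mathbb E\|\hat\theta-\theta_0\|_\nu^2\lesssim r_n(B)$.
2. In the additive setting, for each $B\in[4,\infty]$ there is a $\nu$ with $\mathcal R_n(B)\gtrsim r_n(B)$. It may depend on $(n,B)$, but satisfies Assumption 5 with $\bar\eta$ depending only on $(b,s)$.
3. If $b>2$ and $B=\infty$, part 2 holds with the single law $\nu=\nu_b$. In that case $\mathcal R_n(\infty)\asymp n^{-(b+2)/(b+4)}$.

See Appendices B and C for the proof. Without follow-up overlap, the decay exponent $b$ is in effect replaced by $\min(b,1+b/2)$. The logarithm at $b=2$ cannot be removed.

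## 5. Experiments without follow-up

### 5.1. Learning problem

Consider an ideal experiment on the same population. Doses are drawn from $\nu$, no outcome is missing, and the analyst records $n$ pairs $(D,Y)$. Then $\mathbb E(Y|D)=\theta_0(D)$. Let $\mathcal R_n^{\rm exp}(B)$ be the minimax risk from these data over the same class of populations.

Semiparametric theory suggests that omitting $M$ loses nothing here. When no outcome is missing, $M$ cancels from the multiply robust moment (Singh, 2021, Lemma 4.4). For curves, that suggestion is wrong.

### 5.2. Guarantees: Integrated error

**Theorem 5.1 (Minimax rate of the experiment).** Let $b>2$. Under Assumption 5, $\mathcal R_n^{\rm exp}(B)\lesssim n^{-(b+2)/(b+4)}$ for all $B$. In the additive setting with $\nu=\nu_b$, for every $B\in[3,\infty)$ and all large $n$,
$$\mathcal R_n^{\rm exp}(B)\asymp n^{-\frac{b+2}{b+4}},\qquad\text{whereas}\qquad \mathcal R_n(B)\lesssim B^{\frac{b-2}{b+1}}\,n^{-\frac b{b+1}}.$$

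See Appendices B and C for the proof. For example, take Student doses with four degrees of freedom, so that $b=5$. Algorithm 4.2 attains $n^{-5/6}$ despite confounding and attrition. No analysis of the experiment improves on $n^{-7/9}$.

### 5.3. Guarantees: Pointwise error

At a single dose, the gap can be much larger. Restrict the additive setting to $\mathcal D=[0,1]^2$, with any integer $s\ge1$. Let $d_*=(1,1)$, and let $\nu$ have density proportional to $\exp(-1/\|d-d_*\|)$. Each drug is often given at a high dose, but the two high doses are rarely combined.

**Theorem 5.2 (Polynomial versus logarithmic rates).** In this setting, for all large $n$, the following hold.

1. Under Assumptions 1–4 with $B<\infty$, Algorithm 4.2 with $\lambda=C_0\log n/n$ satisfies
$$\sup_d\mathbb E\{\hat\theta(d)-\theta_0(d)\}^2\lesssim B\,(\log n/n)^{1-1/(2s)}.$$
2. In the experiment with $B\ge3$, the minimax squared error at $d_*$ is $\gtrsim(\log n)^{2-4s}$. The same lower bound holds for the selected sample with $B=\infty$.

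See Appendices B and C for the proof. A binary follow-up covariate suffices for part 2.

## 6. Conclusion

Dynamic sample selection moves the dose response from the treatment RKHS to its weak product. In the worst case, this is free below $b=2$ and polynomially costly above it. Follow-up overlap removes the cost for an analyst who records the follow-up covariates, and Singh's estimator attains the optimal rate once its penalty is adjusted. The tuning here uses $b$ and $B$. Adaptive tuning and sharp rates under stronger source conditions remain open.

## Appendix A. Representation

**Proof of Theorem 4.1.** Define $F,G:\mathcal H_{\mathcal D}\to\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal M}$ by
$$\langle Ff,z\rangle=\langle\gamma_0,f\otimes z\rangle,\qquad Gf=\int\phi(x)\otimes E^*\{f\otimes\phi(x)\}\,d\mathbb P(x).$$
Then $\|F\|_{HS}=\|\gamma_0\|\le R$. For each $x$, the integrand defining $G$ has Hilbert–Schmidt norm at most $R$, so $\|G\|_{HS}\le R$. Moreover,
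$$\mu(d)=G\phi(d),\qquad \theta_0(d)=\langle F\phi(d),G\phi(d)\rangle.\tag{A.1}$$
For an orthonormal basis $(e_i)$, put $f_i=F^*e_i$ and $g_i=G^*e_i$. Then $\theta_0=\sum_if_ig_i$, and Cauchy–Schwarz gives $\sum_i\|f_i\|\|g_i\|\le R^2$.

Conversely, write $\theta=\sum_if_ig_i$, rescaled so that $\sum\|f_i\|^2=\sum\|g_i\|^2<1$. Take
$$S=1,\qquad D\sim\nu,\qquad M=(g_i(D))_i,\qquad \gamma_0(d,m)=\sum_if_i(d)m_i.\tag{A.2}$$
Both $\|\gamma_0\|$ and $\|E\|_{HS}$ are below one. Let $Y\in\{-1,1\}$ have conditional mean $\gamma_0(D,M)$. The dose response is $\theta$. ∎

## Appendix B. Upper bound proofs

Write $|z|_\lambda=\|(T+\lambda)^{-1/2}z\|$, so that $|z|_\lambda^2\le\|z\|^2/\lambda$. Let $\Pi_J$ project onto the first $J$ eigenvectors of $T_D$, omitting any with eigenvalue zero. Under Assumption 5,
$$\int\|\Pi_J^\perp\phi(d)\|^2d\nu\lesssim J^{1-b}\qquad(J\ge1).$$

### B.1. Lemmas

**Lemma B.1 (Covariance comparison).** Let $z_1,\dots,z_n$ be i.i.d. in the unit ball of a separable Hilbert space, with second moment operator $\Sigma$ and empirical version $\hat\Sigma$. For $\lambda$ as in Theorem 4.3, with probability at least $1-1/n$,
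$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).$$

*Proof.* This is a standard use of the intrinsic dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1; Minsker, 2017). The summands $(\Sigma+\lambda)^{-1/2}(z_i\otimes z_i-\Sigma)(\Sigma+\lambda)^{-1/2}$ have norm at most $1/\lambda$. Their second moments are dominated by $\lambda^{-1}\{\Sigma(\Sigma+\lambda)^{-1}+e\otimes e\}$, for any unit vector $e$. This operator has norm at most $2/\lambda$ and ratio of trace to norm at most $1+1/\lambda$. The failure probability is therefore $\lesssim\lambda^{-1}e^{-n\lambda/18}$. ∎

Let $T_X$, $T_{DX}$ and $T_S$ be the second moment operators of $\phi(X)$, $\phi(D)\otimes\phi(X)$ and $S\phi(W)$. Let $\Omega_1$ be the event that Lemma B.1 holds for the first two, and $\Omega_2$ the event that it holds for the third.

Assumption 3 gives $T_{DX}\succeq\epsilon\,T_D\otimes T_X$ and $T_S\succeq\epsilon^2T$. Since $\|T_D\|\le1$,
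$$\hat T_{DX}+\lambda\succeq\tfrac\epsilon3(T_D\otimes\hat T_X+\lambda)\ \text{ on }\Omega_1,\qquad \hat T_S+\lambda\succeq\tfrac{\epsilon^2}2(T+\lambda)\ \text{ on }\Omega_2.\tag{B.1}$$

**Lemma B.2 (Sequential embedding).** Put $\hat\mu(d)=n^{-1}\sum_{i,j}\beta_j(d,X_i)\,\phi(X_i)\otimes\phi(M_j)$ and $q(d)=\mathbb E\,1_{\Omega_1}\|\hat\mu(d)-\mu(d)\|^2$. Then
$$q(d)\lesssim\lambda\{1+\mathcal N_d(\lambda)\},\qquad \int q\,d\nu\lesssim\lambda+\mathcal N(\lambda)/n.$$

*Proof.* Define $\Psi_df=n^{-1}\sum_if(d,X_i)\phi(X_i)$ for $f\in\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$. The eigenvalues $\tau_k$ of $\hat T_X$ sum to at most one. On $\Omega_1$, (B.1) gives
$$\|\Psi_d(\hat T_{DX}+\lambda)^{-1/2}\|_{HS}^2\lesssim\sum_k\tau_k^2\langle\phi(d),(\tau_kT_D+\lambda)^{-1}\phi(d)\rangle\le\mathcal N_d(\lambda),\tag{B.2}$$
$$\int\Psi_d^*\Psi_d\,d\nu=T_D\otimes\hat T_X^2\preceq\tfrac3\epsilon(\hat T_{DX}+\lambda).\tag{B.3}$$
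Identify tensors with Hilbert–Schmidt operators, and put $\zeta_j=\phi(M_j)-\mu_m(D_j,X_j)$. Then
$$\hat\mu(d)=\Psi_dE-\lambda\Psi_d(\hat T_{DX}+\lambda)^{-1}E+\frac1n\sum_j\big[\Psi_d(\hat T_{DX}+\lambda)^{-1}\{\phi(D_j)\otimes\phi(X_j)\}\big]\otimes\zeta_j.$$

The first term is the sample mean of $\phi(X_i)\otimes\mu_m(d,X_i)$. Its mean squared distance from $\mu(d)$ is at most $1/n\le\lambda$.

For the second term, note that $\|\lambda(\hat T_{DX}+\lambda)^{-1/2}E\|_{HS}^2\le\lambda R^2$. The squared norm of this term is thus $\lesssim\lambda\mathcal N_d(\lambda)$ by (B.2), and has integral $\lesssim\lambda$ by (B.3).

For the third term, condition on all $(D_j,X_j)$, which determine $\Omega_1$. The $\zeta_j$ are independent and centered, with second moments at most one. By (B.2), this term has second moment $\lesssim\mathcal N_d(\lambda)/n$. ∎

**Lemma B.3 (Two ways to bound variance).**

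1. $\int\ell_d\otimes\ell_d\,d\nu\preceq T$. Consequently, if $\ell_d'$ takes values in a finite dimensional subspace $\mathcal S\subset\mathcal H$, then
$$\mathcal V(\lambda)\le\dim\mathcal S+\int|\ell_d-\ell_d'|_\lambda^2\,d\nu.$$
2. If $B<\infty$, then $\mathcal V_d(\lambda)\le B\mathcal N_d(\lambda)$ and $\int|\Pi_J\phi(d)\otimes\mu(d)|_\lambda^2\,d\nu\le BJ$.

*Proof.* We have $\langle f,\ell_d\rangle=\int f(d,x,m)\,d\mathbb P(m|d,x)\,d\mathbb P(x)$, so the operator inequality follows from Jensen's inequality. Hence $\mathcal V(\lambda)$ is the trace of an operator between zero and the identity. Split this trace between $(T+\lambda)^{-1/2}\mathcal S$ and its orthogonal complement. The first part is at most $\dim\mathcal S$. The second is unchanged when $\ell_d$ is replaced by $\ell_d-\ell'_d$.

For part 2, given $f\in\mathcal H$, define $f_d(d')=\langle f,\phi(d')\otimes\mu(d)\rangle$. Then $\|f_d\|_{\mathcal H_{\mathcal D}}\le\|f\|$ because $\|\mu(d)\|\le1$. By Jensen's inequality and Assumption 4,
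$$\|f_d\|_\nu^2\le\int f(d',x,m)^2\,d\mathbb P(m|d,x)\,d\mathbb P(x)\,d\nu(d')\le B\langle f,Tf\rangle.$$
Therefore
$$\langle f,\ell_d\rangle^2=f_d(d)^2\le B\,\mathcal N_d(\lambda)\,\langle f,(T+\lambda)f\rangle,$$
$$\langle f,\Pi_J\phi(d)\otimes\mu(d)\rangle^2=\langle f_d,\Pi_J\phi(d)\rangle^2\le B\,\|T_D^{-1/2}\Pi_J\phi(d)\|^2\langle f,Tf\rangle.$$
Take suprema over $\langle f,(T+\lambda)f\rangle\le1$, and use $\int\|T_D^{-1/2}\Pi_J\phi(d)\|^2d\nu\le J$. ∎

**Lemma B.4 (Effective dimension of a product).** Under Assumptions 1, 2, 4 and 5, for $0<\lambda\le1$,
$$\mathcal V(\lambda)\lesssim\lambda^{-1/b}\Lambda(K),\qquad K=\min\{B,\lambda^{-1/(b+2)}\}.$$

*Proof.* *Step 1: the leading follow-up directions.* Let $G'$ be an operator with $\|G'\|_{HS}\le R$, to be chosen below, with squared singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $I$ range over the powers of two in $[1,K]$. Let $Q_I$ project onto the left singular vectors numbered $I,\dots,2I-1$, and put $Q=\sum_IQ_I$. Then
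$$\|Q_IG'\phi(d)\|^2\le\sigma_I,\qquad \|Q^\perp G'\phi(d)\|^2\le R^2/K,\qquad \sum_II\sigma_I\le2R^2.$$
Set $J_I=1+\lfloor\{\sigma_I/(I\lambda)\}^{1/b}\rfloor$ and $\mathcal S=\bigoplus_I\operatorname{ran}\Pi_{J_I}\otimes\operatorname{ran}Q_I$. Then
$$\dim\mathcal S\le\sum_IIJ_I\le2K+\lambda^{-1/b}\sum_II^{1-2/b}(I\sigma_I)^{1/b}\lesssim\lambda^{-1/b}\Lambda(K).$$
The last step sums a geometric series when $b\ne2$, and uses Cauchy–Schwarz when $b=2$.

For any $J\ge0$, the squared distance from $\Pi_J^\perp\phi(d)\otimes QG'\phi(d)$ to $\mathcal S$ is at most $\sum_I\sigma_I\|\Pi_{J_I}^\perp\phi(d)\|^2$. Its integral is
$$\lesssim\sum_I\sigma_IJ_I^{1-b}\le\lambda\sum_IIJ_I.$$
Lemma B.3(1) now gives
$$\mathcal V(\lambda)\lesssim\lambda^{-1/b}\Lambda(K)+\int|\ell_d-\Pi_J^\perp\phi(d)\otimes QG'\phi(d)|_\lambda^2\,d\nu.$$
Since $K^{1-2/b}\lesssim\Lambda(K)$, it remains to bound this integral by a multiple of $\lambda^{-1/b}K^{1-2/b}$.

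*Step 2: the case $K=B$.* Take $G'=G$ and $J=\lceil(B^2\lambda)^{-1/b}\rceil$, noting that $B^2\lambda\le1$. The vector in the integral is
$$\Pi_J\phi(d)\otimes\mu(d)+\Pi_J^\perp\phi(d)\otimes Q^\perp\mu(d).$$
By Lemma B.3(2), the integral is $\lesssim BJ+J^{1-b}/(B\lambda)\lesssim\lambda^{-1/b}B^{1-2/b}$.

*Step 3: the case $K<B$.* Now $\lambda=K^{-b-2}$. Take $G'=G\Pi_{\lfloor K\rfloor}$ and $J=0$. Since $G'$ has rank at most $K$, we have $QG'=G'$. The vector in the integral is $\phi(d)\otimes G\Pi_{\lfloor K\rfloor}^\perp\phi(d)$, so the integral is at most
$$R^2\eta_{\lfloor K\rfloor+1}/\lambda\lesssim K^2=\lambda^{-1/b}K^{1-2/b}.\qquad∎$$

**Lemma B.5 (Entropy of the weak product).** Suppose Assumption 5 holds with $b>2$. Consider the functions $\langle\phi(d),A\phi(d)\rangle$, where $A$ is self-adjoint with trace norm at most $R^2$. For $\delta\le1$, their log covering number in $L^2(\nu)$ at radius $\delta$ is $\lesssim\delta^{-4/(b+2)}$.

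*Proof.* For $J=1,2,4,\dots$, put $\Delta_J=\Pi_{2J-1}-\Pi_{J-1}$. Telescoping writes each function, $\nu$-almost everywhere, as
$$\sum_J\langle\Delta_J\phi,A_J\Pi_{2J-1}\phi\rangle,\qquad A_J=\Delta_JA(\Pi_{2J-1}+\Pi_{J-1}).$$
The matrix $A_J$ has size at most $J\times2J$ and trace norm at most $2R^2$. Equip these matrices with the Frobenius norm. The linear map from $A_J$ to the $J$th summand has operator norm $\lesssim J^{-b/2}$, so the series converges uniformly over $A$ in $L^2(\nu)$. The squared Hilbert–Schmidt norm of this map is at most $\int\|\Delta_J\phi\|^2d\nu\lesssim J^{1-b}$.

Sudakov's inequality states that a set of Gaussian width $w$ has log covering number $\lesssim w^2/\tau^2$ at radius $\tau$ (Ledoux and Talagrand, 1991, Theorem 3.18). The trace norm ball has width $\lesssim\sqrt J$, the order of the operator norm of a Gaussian matrix. The image of a Frobenius ball of radius $\tau$ has width $\lesssim\tau J^{(1-b)/2}$.

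Apply the inequality to both sets, with $\tau^2=rJ^{b/2}$. The log covering number of the $J$th summand at radius $r$ satisfies
$$H_J(r)\lesssim J/\tau^2+\tau^2J^{1-b}/r^2\asymp J^{1-b/2}/r.$$
For $r\le J^{-1-b/2}$, refine the cover at radius $J^{-1-b/2}$ by a volume argument in dimension $2J^2$. This gives
$$H_J(r)\lesssim J^2\log(3J^{-1-b/2}/r).$$

Choose a power of two $J_*$ with $\delta_*=J_*^{-1-b/2}\asymp\delta$, and fix $0<\alpha<b/2-1$. Cover block $J$ at radius $\delta_*\min(J/J_*,J_*/J)^\alpha$. These radii sum to $O(\delta)$. Use the first bound for $J\ge J_*$ and the second for $J<J_*$. The total entropy is $\lesssim J_*^2\asymp\delta^{-4/(b+2)}$. ∎

### B.2. Main results

**Proof of Theorem 4.3.** Since $|\theta_0|\le R$, censoring only reduces the error, and the complement of $\Omega_1\cap\Omega_2$ contributes $O(1/n)$. Put
$$\hat\ell_d=\phi(d)\otimes\hat\mu(d),\qquad g=\lambda(\hat T_S+\lambda)^{-1}\gamma_0,\qquad \xi=(\hat T_S+\lambda)^{-1}\frac1n\sum_iS_i\{Y_i-\gamma_0(W_i)\}\phi(W_i).$$
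Then $\hat\gamma=\gamma_0-g+\xi$. Before censoring,
$$\hat\theta(d)-\theta_0(d)=\langle\xi,\hat\ell_d\rangle+\langle\gamma_0-g,\hat\ell_d-\ell_d\rangle-\langle g,\ell_d\rangle.$$

Condition on all $(S_i,W_i)$, which determine $\hat\ell_d$ and both events. By (B.1), the first term has second moment at most
$$\frac1n\|(\hat T_S+\lambda)^{-1/2}\hat\ell_d\|^2\lesssim\frac{\mathcal V_d(\lambda)}n+\frac{\|\hat\mu(d)-\mu(d)\|^2}{n\lambda}.$$

The second term is at most $R\|\hat\mu(d)-\mu(d)\|$ in absolute value, because $\|\gamma_0-g\|\le R$.

For the third, (B.1) gives $\langle g,(T+\lambda)g\rangle\lesssim\lambda$. Thus $\langle g,\ell_d\rangle^2\lesssim\lambda\mathcal V_d(\lambda)$, and Lemma B.3(1) gives $\int\langle g,\ell_d\rangle^2d\nu\lesssim\lambda$.

Both claims follow from Lemma B.2, Lemma B.3(2) and $n\lambda\ge1$. ∎

**Proof of Theorem 4.4, upper bound.** By (A.1), $\langle\ell_d,\ell_{d'}\rangle=R^2k_g(d,d')$ for an admissible $g$. So the $j$th eigenvalue of $\int\ell_d\otimes\ell_d\,d\nu$ is at most $R^2\eta_j^\odot$. After multiplying on both sides by $(T+\lambda)^{-1/2}$, the $j$th eigenvalue is at most $R^2\eta_j^\odot/\lambda$. It is also at most one, by Lemma B.3(1). Sum over $j$. ∎

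**Proof of Theorem 4.5(1).** Assumption 5 gives $\mathcal N(\lambda)\lesssim\lambda^{-1/b}$. By Theorem 4.3 and Lemma B.4, the risk is $\lesssim\lambda+\lambda^{-1/b}\Lambda(K)/n$. It therefore suffices to show $\Lambda(K)\lesssim\Lambda(B_n)$ at $\lambda=r_n(B)$.

This is immediate if $B_n=B$ or $b<2$. Otherwise $B_n=n^{1/(b+4)}$. For $b=2$, use $K\le n$. For $b>2$, we have $\lambda=n^{-(b+2)/(b+4)}$ and hence $K=B_n$. ∎

**Proof of Theorem 5.1, upper bounds.** By (A.1), $\theta_0$ belongs to the class of Lemma B.5, with $A=(F^*G+G^*F)/2$. That class is uniformly bounded. For bounded outcomes, least squares over a bounded $\delta$-net of cardinality $N$ has risk $\lesssim\delta^2+(1+\log N)/n$ (Györfi et al., 2002, Theorem 7.1). Take $\delta^2=n^{-(b+2)/(b+4)}$.

The bound on $\mathcal R_n(B)$ follows from Theorem 4.5(1). Lemma C.2 below verifies Assumption 5 for $\nu_b$. ∎

**Proof of Theorem 5.2(1).** For $f\in\mathcal H_{\mathcal D}$, put $g_1(t)=2\int_0^{1/2}f(t,y)\,dy$ and $g_2(t)=2\int_0^{1/2}f(y,t)\,dy$. Additivity gives
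$$f(d)=g_1(d_1)+g_2(d_2)-2\int_0^{1/2}g_1.$$
The density of $\nu$ is bounded below where $\min(d_1,d_2)\le1/2$. Hence $\|g_i\|_{L^2[0,1]}\lesssim\|f\|_\nu$. Also $\|g_i\|_{H^s[0,1]}\lesssim\|f\|_{\mathcal H_{\mathcal D}}$.

The interpolation inequality $\|g\|_\infty\lesssim\|g\|_{L^2}^{1-1/(2s)}\|g\|_{H^s}^{1/(2s)}$ then yields
$$f(d)^2\lesssim\lambda^{-1/(2s)}\big(\|f\|_\nu^2+\lambda\|f\|^2_{\mathcal H_{\mathcal D}}\big).$$
Equivalently, $\sup_d\mathcal N_d(\lambda)\lesssim\lambda^{-1/(2s)}$. Apply Theorem 4.3. ∎

## Appendix C. Lower bound proofs

Throughout, $S=1$, $D\sim\nu$ and $Y\in\{-1,1\}$. Two such outcome laws, with means $y,y'\in[-1/2,1/2]$, have Kullback–Leibler divergence at most $\frac43(y-y')^2$.

I use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose sample laws are indexed by sign vectors, and changing one sign gives divergence at most $1/2$. Then, under the uniform prior, any procedure gets each sign wrong with probability at least $1/4$.

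### C.1. Lemmas

**Lemma C.1 (Three mechanisms with the same curve).** Work in the additive setting. Take $N$ triples $(u_i,v_i,t_i)$ with $u_i,v_i\in\mathcal H_{\mathcal D}$, $u_i\ge0$, $\sum_iu_i\le1$ and $t_i>0$. Suppose
$$\sum_it_i^2\le1,\qquad \sum_it_i^2\|u_i\|^2\le1,\qquad \sum_i\|v_i\|^2/t_i^2\le1/12.\tag{C.1}$$
Let $\gamma_0(d,m)=\sum_iv_i(d)m_i/t_i$, and let $(e_i)$ be the standard basis of $\ell^2$. Given $D=d$, draw $M$ in one of three ways.

- **(a)** $M=\sum_it_i\xi_ie_i$, where $\xi\in\{-1,1\}^N$ has probability $2^{-N}\{1+\frac12\sum_iu_i(d)\xi_i\}$.
- **(b)** $M=t_ie_i$ with probability $u_i(d)/2$, and $M=0$ otherwise.
- **(c)** As in (b), except that mass $1/2$ is moved from $0$ to the uniform law on $\{0\}\cup\{\pm t_ie_i\}_i$.

In each case Assumptions 1–3 hold, $|\gamma_0|\le1/2$, and $\theta_0=\frac12\sum_iu_iv_i$. Assumption 4 holds with $B=3$ in (a) and with $B=2N+2$ in (c).

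*Proof.* By the power series of the kernel, the coordinate functions $m_i$ are orthogonal in $\mathcal H_{\mathcal M}$ with squared norm $e$. Thus $\|\gamma_0\|^2\le e/12<1/4$. In all three cases, coordinate $i$ of $M$ has conditional mean $t_iu_i(d)/2$, which gives $\theta_0$. The likelihood ratio bounds follow directly from the stated probabilities.

It remains to bound $E$. In each case $\mu_m(d)=z_0+\sum_iu_i(d)z_i$, where $z_0$ is the embedding of a probability measure, so $\|z_0\|\le1$.

In (b) and (c), $z_i=\{\phi(t_ie_i)-\phi(0)\}/2$. These vectors are orthogonal, and $\|z_i\|^2=(e^{t_i^2}-1)/(4e)\le t_i^2/4$.

In (a), $z_i=\frac12\mathbb E\{\xi_i\phi(M)\}$ under uniform signs. The kernel is unchanged when one coordinate is flipped in both arguments, so these vectors are again orthogonal. Moreover,
$$\|z_i\|^2=\frac1{4e}\sinh(t_i^2)\prod_{k\ne i}\cosh(t_k^2)\le t_i^2/4.$$

Since $\|1\|_{\mathcal H_{\mathcal D}}\le\sqrt3$, in all cases $\|E\|_{HS}\le\sqrt3+1/2\le R$. ∎

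**Lemma C.2 (Spectrum of the additive kernel).** In the additive setting, suppose $\nu(\|d\|_\infty\ge K)\lesssim K^{1-b}$ for $K\ge1$. Then $\eta_j\lesssim j^{-b}$.

*Proof.* Use the feature map $3^{-1/2}(1,\kappa(d_1,\cdot),\kappa(d_2,\cdot))$ and treat each dose coordinate separately. Suppose $|t-t_0|\le h\le1$. By Taylor's formula, $\kappa(t,\cdot)$ is within $O(h^{s-1/2})$ of the span of the representers of $f(t_0),\dots,f^{(s-1)}(t_0)$.

Fix $\alpha$ with $(b-1)/(2s-1)<\alpha<1$. For each integer $u\ge0$ with $2^u\le K$, divide $\{2^u-1\le|t|<2^{u+1}-1\}$ into intervals of length about $(2^u/K)^\alpha$. There are $O(K)$ intervals in total. The mean squared distance of the feature to the resulting space of dimension $O(K)$ is
$$\lesssim\sum_{2^u\le K}2^{u(1-b)}(2^u/K)^{\alpha(2s-1)}+K^{1-b}\lesssim K^{1-b}.$$
Hence $J\eta_{2J}\le\sum_{j>J}\eta_j\lesssim J^{1-b}$. ∎

**Lemma C.3 (Blocks of interactions).** For $l=1,\dots,L$, let $I_l\le J_l$ be powers of two, with the $I_l$ distinct and the $J_l$ distinct. Suppose
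$$L\sum_lI_l^3J_l^{b+1}\le n.\tag{C.2}$$
Then, in the additive setting, some $\nu$ with $\eta_j\lesssim j^{-b}$ has the following properties.

1. $\mathcal R_n(B)\gtrsim n^{-1}\sum_lI_lJ_l$ whenever $B\ge2\sum_lI_l+2$.
2. $\mathcal R_n^{\rm exp}(B)\gtrsim n^{-1}\sum_lI_lJ_l$ whenever $B\ge3$.

If $L=1$ and $I_1\asymp J_1$, one may take $\nu=\nu_b$.

*Proof.* *Dose distribution.* Cell $(i,j)$ is the unit square centered at $(i,j)$. Its core is the concentric square of side $1/2$. Block $l$ consists of the cells with $I_l\le i<2I_l$ and $J_l\le j<2J_l$.

Let $\nu$ put mass $\alpha_0J_l^{1-b}$ uniformly on block $l$, and distribute the remaining mass according to $\nu_b$. For a small $\alpha_0$ depending on $b$, the remaining mass is at least $1/2$. Summing a geometric series verifies the hypothesis of Lemma C.2. For cells in block $l$,
$$\nu(\text{cell})\asymp\nu(\text{core})\asymp J_l^{-b}/I_l,\qquad \nu(|d_2-j|<1/2)\lesssim J_l^{-b}.\tag{C.3}$$
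If $L=1$ and $I_1\asymp J_1$, then $\nu_b$ itself has these properties.

*Hypotheses.* Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Assign a sign $\omega_{ij}$ to every cell in the blocks. For $I_l\le i<2I_l$, put
$$u_i(d)=\psi(d_1-i),\qquad v_i(d)=a_l\sum_{j=J_l}^{2J_l-1}\omega_{ij}\psi(d_2-j),\qquad t_i^2=\frac{\alpha_1}{LI_l},\qquad a_l^2=\frac{\alpha_2I_lJ_l^b}n.$$
We have $\|u_i\|^2\lesssim1$, and disjointness of supports gives $\|v_i\|^2\lesssim a_l^2J_l$. A small constant $\alpha_1$ ensures the first two conditions of (C.1). By (C.2),
$$\sum_i\frac{\|v_i\|^2}{t_i^2}\lesssim\frac{\alpha_2}{\alpha_1}\cdot\frac Ln\sum_lI_l^3J_l^{b+1}\le\frac{\alpha_2}{\alpha_1},$$
so a small constant $\alpha_2$ ensures the third.

*Divergences.* For part 1, use mechanism (c). The law of $(D,M)$ does not depend on $\omega$. Changing $\omega_{ij}$ changes $\gamma_0(D,M)$ by at most $2a_l$, and only when $|D_2-j|<1/2$ and $M=\pm t_ie_i$. By (C.3), that event has probability at most
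$$\nu(\text{cell})+\nu(|d_2-j|<1/2)/I_l\lesssim J_l^{-b}/I_l.$$
The sample divergence is therefore $\lesssim\alpha_2$.

For part 2, use mechanism (a). The law of $Y$ given $D$ is determined by $\theta_0(D)$. Changing $\omega_{ij}$ changes $\theta_0$ by at most $a_l$, and only on cell $(i,j)$. The sample divergence is again $\lesssim\alpha_2$. Decrease $\alpha_2$ so that both divergences are at most $1/2$.

*Risk.* On core $(i,j)$, the curve equals $a_l\omega_{ij}/2$. Given any estimator, guess $\omega_{ij}$ by the sign of its $\nu$-average over that core. A wrong guess implies a squared error on the core of at least $a_l^2\,\nu(\text{core})/4\gtrsim1/n$. Apply Assouad's lemma and sum over cells. ∎

### C.2. Main results

**Proof of Theorem 4.4, lower bound.** Fix an admissible $g$ and an integer $J$. Let $(\tau_j,\varphi_j)$ be the eigenvalues and $L^2(\nu)$-orthonormal eigenfunctions of $k_g$, and assume $\tau_J>0$. Put
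$$\theta_\omega=a\sum_{j\le J}\omega_j\varphi_j,\qquad a^2=\tfrac1{11}\min(\tau_J/J,1/n).$$
Each $\theta_\omega$ has norm at most $1/2$ in the RKHS of $k_g$. It therefore equals $\sum_if_ig_i$ with $\sum_i\|f_i\|^2\le1/4$, and (A.2) realizes it with a law of $(D,M)$ that does not depend on $\omega$.

Changing one sign gives divergence at most $16na^2/3\le1/2$. Assouad's lemma yields risk at least $Ja^2/4$. Take the supremum over $g$ and $J$. ∎

**Proof of Theorem 4.5(2) and (3).** Write $[x]_2$ for the largest power of two not exceeding $x\ge1$. Apply Lemma C.3(1) with the following choices.

- If $b<2$, take $L=1$, $I_1=1$ and $J_1=[n^{1/(b+1)}]_2$.
- If $b>2$, take $L=1$, $I_1=[\max(1,B_n/4)]_2$ and $J_1=[(n/I_1^3)^{1/(b+1)}]_2$. Since $I_1^{b+4}\le n$, we have $I_1\le J_1$. Moreover, $I_1J_1/n\asymp n^{-b/(b+1)}B_n^{(b-2)/(b+1)}$.
- If $b=2$, define $L$ by $2^L=[\max(2,\sqrt{B_n})]_2$. Take $I_l=2^{l-1}$ and $J_l=[(n/L^2)^{1/3}]_2/I_l$. Since $I_l^2\le n^{1/6}$, we have $I_l\le J_l$ for large $n$. Moreover, $\sum_lI_lJ_l/n\asymp L^{1/3}n^{-2/3}$ and $L\asymp\log2B_n$.

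In each case (C.2) holds, and $2\sum_lI_l+2\le B$ because $B\ge4$. If $b>2$ and $B=\infty$, then $I_1\asymp J_1\asymp n^{1/(b+4)}$, so $\nu_b$ may be used. ∎

**Proof of Theorem 5.1, lower bound.** Apply Lemma C.3(2) with $\nu=\nu_b$, $L=1$ and $I_1=J_1=[n^{1/(b+4)}]_2$. ∎

**Proof of Theorem 5.2(2).** Let $h=1/(2\log n)$. Apply Lemma C.1 with $N=1$ and
$$u(d)=\psi\{(d_1-1)/h\},\qquad v(d)=\pm a\,\psi\{(d_2-1)/h\}.$$
The rescaled bumps have squared norm $\lesssim h^{1-2s}$. Hence (C.1) holds with $t^2\asymp h^{2s-1}$ and $a\asymp h^{2s-1}$. The two hypotheses have $\theta_0(d_*)=\pm a/2$.

Use mechanism (a) for the experiment and mechanism (b) for the selected sample. In either case, the two laws of an observation agree outside the event $u(D)v(D)\ne0$. That event has probability $\lesssim e^{-1/h}=n^{-2}$, so the sample laws are within $O(1/n)$ in total variation. Every estimator therefore has mean squared error $\gtrsim a^2\asymp(\log n)^{2-4s}$ under one of the hypotheses. ∎
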